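# Order-Optimal Power Cost and Delay in Networks of Identical Data Centers with Two Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much delay is needed to run $M$ data centers within $\epsilon$ of the minimum power cost per site. Servers are activated once every $T$ slots, speeds are set every slot, and neighboring sites exchange at most $\mu$ units of work per slot. The sites are identical, with bounded i.i.d. arrivals and prices of known law, divisible work and servers, and a strictly convex power curve. They satisfy three regularity conditions, including provisioning for peak load. For $\epsilon$ and $\mu$ below fixed constants, we determine the optimal delay on square grids, rings and lines up to factors independent of $\epsilon$, $M$, $T$ and $\mu$. Up to such factors, the grid is the best and the ring the worst connected topology of bounded degree. For fixed $\mu$ and $T\ge1/\epsilon$, the optimal delay has order $1/(M\sqrt\epsilon)+\log(1/\epsilon)$ on the grid and $1/(M\sqrt\epsilon)+\log^{3/2}(1/\epsilon)$ on the ring. In a hierarchical model of correlated arrivals on the grid, with decay exponent $\gamma\in(0,1)$, fixed $\mu$ and $M,T\ge1/\epsilon$, the order becomes $\epsilon^{-(1-\gamma)/2}$. The policies are centralized and use no forecasts.

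**Index Terms**—Power management, data center, stochastic optimization, delay lower bounds, resource pooling

## 1 Introduction

An operator of several data centers can react to a change in load or price by switching servers, changing their speed, or moving work to another site. The first action is slow, the second is penalized by the convexity of the power curve, and the third is limited by bandwidth. Work that tolerates delay can also be queued. Yao, Huang, Sharma, Golubchik and Neely [1] combined these options in a model with two time scales. For a cost gap of $\epsilon$ per site, their algorithm has a backlog guarantee of order at least $T/\epsilon$ per site. This leaves open how much delay is necessary, and how far additional sites and bandwidth can substitute for it.

Earlier answers are of two kinds. For a fixed number of queues with strictly convex costs, Berry and Gallager [2] and Neely [3] showed that the optimal delay is about $\epsilon^{-1/2}$. For large networks, balancing among neighbors has been studied without speed scaling or a slow time scale [4], [5], [6].

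We obtain matching bounds in all four parameters at once. Define

$$F(n)=\sqrt{\frac Tn\log\Big(1+\frac1{\epsilon nT}\Big)},\qquad \rho=\log\Big(2+\frac{\mu^2}{\epsilon}\Big),\qquad n_0=\min\Big\{M,\ \mu^2T,\ \frac{\mu^2}{\epsilon}\Big\},$$

$$\Psi=\log\frac1\epsilon+F(M)+\min\Big\{F(1),\frac\rho\mu\Big\},\qquad \Xi=\frac1\mu\big(\log\max\{n_0,1\}\big)^{3/2}. \tag{1}$$

The three terms of $\Psi$ account for runs of light traffic, fluctuations of the whole network within a frame, and fluctuations of one site that its links cannot remove. The term $\Xi$ accumulates over the intermediate spatial scales.

Under the assumptions of Section 2, for small $\epsilon$ and $\mu$, our contributions are the following.

- On every connected graph of bounded degree, the optimal average backlog per site lies between $c\Psi$ and $C(\Psi+\Xi)$. Our algorithm meets the upper bound at every site in every slot (Sections 3 and 4.2).
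- The optimum has order $\Psi$ on square grids and order $\Psi+\Xi$ on rings and lines (Section 4.2).
- Slowly decaying correlations between sites, in a hierarchical model, produce every exponent between $0$ and the Berry–Gallager value $1/2$ (Section 4.3).

Two design conclusions follow. On a grid with fixed $\mu$ and $M\ge T$, the optimal delay has order $\log(1/\epsilon)$, so slow activation costs only a constant factor. On the other hand, links with $\mu\le\max\{\sqrt\epsilon,1/\sqrt T\}$ improve on isolated sites by at most a constant factor.

## 2 Problem Formulation

The data centers are the vertices of a connected graph with $M\ge2$ vertices and maximum degree at most a constant $\Delta\ge4$. Time is slotted, and the intervals $[kT,(k+1)T)$ are called frames.

### 2.1 The Workload Model

In slot $t$, an amount $A_i(t)$ of divisible work reaches the front end of site $i$. These variables are i.i.d. over sites and slots and are not constant. They have mean $\lambda$ and lie in $[A_{min},A_{max}]$, where $A_{min}>0$.

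### 2.2 The Routing and Server Operation Model

At the start of each frame, site $i$ fixes a real number $N_i\in[N_{min},N_{max}]$ of active servers, where $N_{min}>0$. This choice may depend only on earlier slots.

In each slot, after seeing the current arrivals and prices, the controller chooses speeds $b_i(t)\in[0,b_{max}]$. It also sends $\mu_{ij}(t)\ge0$ units from front end $i$ to back end $j$. For $j\ne i$, we require $\mu_{ij}(t)\le\mu$ if the sites are adjacent and $\mu_{ij}(t)=0$ otherwise. The queues start empty and obey

$$Q_i^F(t+1)=Q_i^F(t)+A_i(t)-\sum_j\mu_{ij}(t)\ge0,$$

$$Q_i^B(t+1)=\Big[Q_i^B(t)+\sum_j\mu_{ji}(t)-N_i(t)b_i(t)\Big]^+.$$

Write $Q_i=Q_i^F+Q_i^B$. For a flow $J$ on the edges, $(\operatorname{div}J)_i$ is the net flow out of site $i$.

### 2.3 The Cost Model

The prices $p_i(t)$ are i.i.d. over sites and slots, independent of the arrivals, and take finitely many positive values. Site $i$ pays $f_i(t)=p_i(t)N_i(t)\phi(b_i(t))$. The function $\phi$ is positive and $C^2$, with $\phi''>0$ on $(0,b_{max}]$. The cubic power curve of [1] is an example.

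Let $\theta$ solve $\mathbb E\min_b[p\phi(b)-\theta b]=0$, and let $b^*(p)$ be the minimizer. Put $\bar b=\mathbb Eb^*(p)$ and $N^*=\lambda/\bar b$. We assume:

- **(A1) Interior operation.** $0<b^*(p)<b_{max}$ for every price, and $N_{min}<N^*<N_{max}$.
- **(A2) Peak provisioning.** $N^*b_{max}>A_{max}$.
- **(A3) Light slots occur.** $\Pr\{A_i(t)<N_{min}\bar b\}>0$.

We can therefore fix $\delta_0,\mu_0\in(0,1]$ so small that

$$\begin{gathered}N^*\pm\delta_0/\bar b\in[N_{min},N_{max}],\qquad \delta_0<N_{min}\min_p\min\{b^*(p),\,b_{max}-b^*(p)\},\\ \Delta\mu_0<A_{min},\qquad (N^*-\delta_0/\bar b)\,b_{max}>A_{max}+\Delta\mu_0,\end{gathered}\tag{2}$$

and $q_0:=\Pr\{A_i(t)\le N_{min}\bar b-2\Delta\mu_0\}>0$.

Throughout, $0<\mu\le\mu_0$ and $0<\epsilon\le\epsilon_0$. The positive constants $\epsilon_0,c,C$ depend only on $\Delta$ and on the parameters of a single site. The values of $c$ and $C$ may change from line to line, and $\asymp$ means equality up to such constants.

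### 2.4 The Minimum Backlog Problem

For a process $Y_i(t)$, let

$$\langle Y\rangle=\limsup_{t\to\infty}\frac1{Mt}\sum_{s<t}\sum_i\mathbb EY_i(s).$$

Policies are causal and may be randomized. Let $D^*$ be the infimum of $\langle Q\rangle$ over all policies with $\langle f\rangle\le\theta\lambda+\epsilon$. By Little's law, $D^*/\lambda$ is the optimal mean delay of a unit of work. The next lemma and Theorem 1 show that $\theta\lambda$ is the infimum cost of a stable policy.

Let $v_i(t)$ be the work actually served at site $i$ in slot $t$, minus $N_i(t)b^*(p_i(t))$.

**Lemma 1.** *If $\langle Q\rangle<\infty$, then $\langle f\rangle\ge\theta\lambda+c\langle v^2\rangle$. If, in addition, no offered service goes unused, then $\langle f\rangle\le\theta\lambda+C\langle v^2\rangle$.*

**Proof.** Since $p\phi'(b^*)=\theta$,

$$f=\theta Nb+N[p\phi(b^*)-\theta b^*]+Np\big[\phi(b)-\phi(b^*)-\phi'(b^*)(b-b^*)\big].$$

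The middle term has mean zero because $N$ is independent of the current price. The last term is of order $(b-b^*)^2$.

The total backlog has bounded increments and bounded time averages, so its mean is $o(t)$. Work is therefore served at average rate $\lambda$ per site. Finally, $Nb$ is the served work plus a bounded unused amount $\omega\ge0$, and $v=N(b-b^*)-\omega$. Both claims follow. □

### 2.5 Model Discussion

Relative to [1], we take the sites to be identical and independent, redraw prices in every slot, relax server counts to real numbers, and allow service in the slot of arrival. The routing restriction describes data that is replicated only at neighboring sites. Section 4.3 relaxes the independence of arrivals between sites.

## 3 The Pooled And Conditioned Execution (PACE) Algorithm

### 3.1 Plans

PACE follows a plan that divides each random fluctuation among the queues, links, server counts and speeds.

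A *$(B,\mu,\delta,\epsilon)$-plan* for a noise sequence $G(t)$ consists of processes with $X(0)=0$ and

$$\begin{gathered}X(t+1)=X(t)+G(t)-\operatorname{div}J(t)-w(t)-u(t),\\ \|X\|_\infty\le B,\qquad\|J\|_\infty\le\mu,\qquad\|w\|_\infty\le\delta,\qquad\langle u^2\rangle\le\epsilon.\end{gathered}\tag{3}$$

Here $J(t)$ and $u(t)$ are functions of $G(0),\dots,G(t)$. The vector $w$ is constant on each frame and is determined by earlier frames.

All constraints in (3) are convex. We may therefore use extra randomness to construct a plan, provided future noise is independent of everything constructed so far. Conditional expectation given the noise removes the extra randomness.

**Lemma 2.** *Suppose i.i.d. standard Gaussian vectors have a $(B,\mu,\delta,\epsilon)$-plan. Let the coordinates of $\xi(t)$ be, given the past, independent, centered and bounded by $\xi_{max}$. Then $\xi$ has a $(\sigma B,\sigma\mu,\sigma\delta,\sigma^2\epsilon)$-plan, where $\sigma=\xi_{max}\sqrt{\pi/2}$. The maps defining this plan do not depend on the law of $\xi$.*

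**Proof.** Take independent variables $U_i(t)$, uniform on $[-1,1]$, and standard Gaussians $G_i'(t)$. Put

$$G_i(t)=\operatorname{sign}\big(\xi_i(t)/\xi_{max}-U_i(t)\big)\,|G_i'(t)|.$$

Given the past, $G(t)$ is standard Gaussian. Its average over $(U,G')$ is $\xi(t)/\sigma$. Apply the Gaussian plan, average over $(U,G')$, and multiply by $\sigma$. Jensen's inequality gives the bounds. □

### 3.2 PACE's Control Actions

The actual noise is

$$\xi_i(t)=A_i(t)-\lambda-N_i(t)\big(b^*(p_i(t))-\bar b\big).$$

It satisfies the hypothesis of Lemma 2 under any policy. Given a $(B,\mu,\delta_0,\epsilon)$-plan for $\xi$, PACE acts as follows.

- *Server management.* In each frame, set $N_i=N^*+w_i/\bar b$.
- *Routing.* Send the flow $J(t)$ out of the current arrivals, and pass the remaining arrivals to the local back end.
- *Speed scaling.* Set $N_ib_i(t)$ to the point of $[0,N_ib_{max}]$ nearest to
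$$Q_i(t)+A_i(t)-(\operatorname{div}J(t))_i-B-X_i(t+1).$$

These actions are feasible by (2). The front ends stay empty, and each unit of work crosses at most one link.

### 3.3 Properties of PACE

**Lemma 3.** *Under PACE, $Q_i(t)\le2B$ for all $i,t$, and $\langle f\rangle\le\theta\lambda+C\epsilon$.*

**Proof.** The speed rule aims at the backlog $B+X_i(t+1)\in[0,2B]$, so no service goes unused. The backlog ends above this target only when the site runs at full speed. In that case it does not grow, by (2). This proves the first claim.

Fix a site and put $Z=Q-B-X$. Since $A-Nb^*=\xi-w$, the deviation $v$ is the projection of $Z+u$ onto an interval containing $[-\delta_0,\delta_0]$. Also $Z(t+1)=Z(t)+u-v$.

Let $u^c$ be $u$ clipped to $[-\delta_0,\delta_0]$, and put $e=u-u^c$ and $r=v-u^c$. Then $r$ is the projection of $Z+e$ onto an interval containing zero, so

$$|Z(t+1)|=|Z(t)+e|-|r|.$$

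Summing gives $\langle|r|\rangle\le\langle|e|\rangle\le\langle u^2\rangle/\delta_0$. As $r$ is bounded, $\langle v^2\rangle\le C\epsilon$. Now apply Lemma 1. □

## 4 PACE: Design and Performance Analysis

### 4.1 Algorithm Design

It remains to construct Gaussian plans. We divide the sites into clusters. Links remove the differences within a cluster, while server counts and speeds control its mean. On a cluster, let $\Pi$ be the projection that subtracts the mean of a vector.

Call a connected graph on $n$ vertices *$R$-balanced* if there are processes $X,J$ on $[0,n]$, adapted to a standard Brownian motion $W$ in $\mathbb R^n$, such that

$$X(t)=\Pi W(t)-\int_0^t\operatorname{div}J,\qquad\mathbb E\sup_{t\le n}\max\{\|X(t)\|_\infty,\|J(t)\|_\infty\}\le R.\tag{4}$$

**Lemma 4.** *Let $n\ge2$.*

*(a) A rectangular grid with $n$ vertices and aspect ratio at most $2$ is $C\sqrt{\log n}$-balanced.*

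*(b) A path with $n$ vertices is $C\log^{3/4}n$-balanced.*

**Proof.** Part (b) is proved in the Appendix. For (a) we use a linear control of the kind studied in [4]. Let $\nabla$ be the transpose of $\operatorname{div}$, and let $\mathcal L=\operatorname{div}\nabla$. Set

$$dX=\Pi\,dW-\mathcal L^{1/2}X\,dt,\qquad J=\nabla\mathcal L^{-1/2}X.$$

The normalized eigenvectors of $\mathcal L$ are products of cosines, with eigenvalues $\nu_{jk}\asymp(j^2+k^2)/n$. Their entries are $O(n^{-1/2})$, and their gradients are $O(\sqrt{\nu_{jk}/n})$.

The nonconstant modes of $X$ are independent Ornstein–Uhlenbeck processes. Each has variance at most $\nu_{jk}^{-1/2}$ and increment variance at most $|t-s|$. Every coordinate of $X$ and $J$ therefore has variance at most $Cn^{-1}\sum\nu_{jk}^{-1/2}\le C$, and increment variance at most $C|t-s|$. Its supremum over a unit interval is subgaussian. A union bound over the $O(n^2)$ pairs of coordinates and intervals gives (4). □

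To turn bounds in expectation into sure bounds, we use Föllmer's drift [7].

**Lemma 5.** *Let $W$ be a standard Brownian motion on $[0,H]$, and let $\mathcal A$ be an event of probability $q>0$ determined by $W$. Conditionally on $\mathcal A$, we have $W=W'+\int\zeta$, where $\zeta$ is adapted and $W'$ is a standard Brownian motion in the same filtration. Under this law, $\mathcal E=\int_0^H|\zeta|^2$ satisfies*

$$\mathbb E\,\mathcal E\le2\log(1/q),\qquad\mathbb E\,e^{\mathcal E/8}\le q^{-1/2}.$$

**Proof.** Write the martingale $m_t=\Pr(\mathcal A\mid\mathcal F_t)$ as $dm=m\,\zeta\cdot dW$. Girsanov's theorem gives $W'$. Under the conditional law, $m_H=1$ and

$$\log(m_t/q)=\int_0^t\zeta\cdot dW'+\tfrac12\int_0^t|\zeta|^2.$$

Localization and $m_t\le1$ give the first bound. For the second, the supermartingale $\exp(-\frac12\int\zeta\cdot dW'-\frac18\int|\zeta|^2)$ ends at $q^{1/2}e^{\mathcal E/8}$. □

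The next two lemmas hold for all $\epsilon,\delta>0$ and $\mu\le1$, with absolute constants. In both, $G$ is standard Gaussian noise on a cluster of $n$ sites.

**Lemma 6.** *If the cluster is $R$-balanced and $R^2\ge\max\{1,\rho\}$, then $\Pi G$ has a $(CR^2/\mu,\mu,0,C\epsilon)$-plan.*

**Proof.** Apply Lemma 5 to the event that the supremum in (4) is at most $2R$. This event has probability at least $1/2$.

Split the drift as $\zeta=\zeta^1+\zeta^2+\zeta^3$. Once its accumulated energy reaches $8R^2$, put all of it in $\zeta^3$. Before then, put the coordinates with $|\zeta_i|>|\zeta|^2/R$ in $\zeta^1$ and the others in $\zeta^2$. Then

$$\|\zeta^1\|_1\le R,\qquad\int\|\zeta^2\|_\infty\le8R,\qquad\mathbb E\int|\zeta^3|^2=\mathbb E(\mathcal E-8R^2)^+\le Ce^{-R^2}.$$

Routing on a spanning tree gives a linear map $\mathcal T$ with $\operatorname{div}\mathcal Ty=\Pi y$ and $\|\mathcal Ty\|_\infty\le\|y\|_1$. Put

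$$X'=X-\int\Pi\zeta^2,\qquad J'=J-\mathcal T\zeta^1,\qquad u'=-\Pi\zeta^3.$$

Then $X'=\Pi W'-\int(\operatorname{div}J'+u')$, with $\|X'\|_\infty\le18R$ and $\|J'\|_\infty\le3R$.

Let $\beta=\lceil21R/\mu\rceil^2$. Cut $[0,n]$ into $n\beta$ slots, integrate the controls over each slot, and multiply all quantities by $\sqrt\beta$. The increments of $W'$ become standard Gaussian. We obtain an epoch of $n\beta$ slots with state at most $18R\sqrt\beta$ and flows at most $3R/\sqrt\beta$.

Run independent epochs in succession. Drain the final state of each during the next one, at a constant rate, using $\mathcal T$. This adds at most $18R/\sqrt\beta$ to the flows and doubles the bound on the state. Finally, Cauchy–Schwarz gives $\langle u^2\rangle\le Ce^{-R^2}/\beta\le C\epsilon$. □

**Lemma 7.** *The noise $G-\Pi G$ has a $(B,0,\delta,C\epsilon)$-plan with*

$$B\le C\big(F(n)+\delta^{-1}\log(1+1/\epsilon)\big).$$

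**Proof.** Let $H$ be the least multiple of $T$ that is at least $H_0=4\delta^{-2}\log(1+1/\epsilon)$. Put

$$x=4\log\Big(1+\frac1{\epsilon nH}\Big),\qquad B_0=\sqrt{xH/n}\le\delta H.$$

Apply Lemma 5 in one dimension to the event $\sup_{[0,H]}|W|\le\sqrt{xH}$. The standard small-ball estimate gives $\log(1/q)\le C/x$ for $x\le4$. The reflection bound $1-q\le2e^{-x/2}$ covers $x\ge4$. In both cases,

$$\log(1/q)\le C/(e^{x/4}-1)=C\epsilon nH.$$

At every site, take the noise to be the increments of $W'/\sqrt n$. Set $X=W/\sqrt n$ and $u(t)=-n^{-1/2}\int_t^{t+1}\zeta$. Then $|X|\le B_0$, and the average of $\mathbb Eu^2$ is at most $2\log(1/q)/(nH)\le C\epsilon$.

Repeat independently every $H$ slots. Drain each final state during the next $H$ slots by a constant $w$, which has size at most $\delta$. This gives $B=2B_0$. If $H=T$, then $B_0=2F(n)$. Otherwise $H\le2H_0$ and $B_0\le2\delta H_0$. □

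### 4.2 Performance Bounds

**Theorem 1 (Performance of PACE).** *Under the assumptions of Section 2, for every $M$ and $T$, there is a plan for which PACE achieves*

$$\langle f\rangle\le\theta\lambda+\epsilon,\qquad Q_i(t)\le C(\Psi+\Xi)\quad\text{for all }i,t.$$

*On a square grid, the backlog bound improves to $C\Psi$.*

**Proof.** Constant changes in $\epsilon,\mu,\delta$ change the bounds of Lemmas 6 and 7 only by constant factors. By Lemmas 2 and 3, it therefore suffices to bound $B$ for a Gaussian plan. Note that $F(n)$ decreases in $n$, increases in $T$, and is at most $1/(n\sqrt\epsilon)$.

Clusters of one site give

$$B\le C\big(F(1)+\log(1/\epsilon)\big).\tag{5}$$

If $n_0<1$, then $T<\mu^{-2}$ or $\mu^2<\epsilon$. Either implies $F(1)\le C\rho/\mu$, so (5) suffices.

Now let $n_0\ge1$. List the vertices in depth-first order along a spanning tree. Cut the list into blocks with sizes in $[\lceil n_0\rceil,2\lceil n_0\rceil)$, and treat each block as a path. The tree paths between consecutive vertices use each edge at most twice in total. Flows of size $\mu/2$ on the blocks can therefore be realized in the graph. Lemma 4(b) permits $R^2\le C(\rho+\mu\Xi)$.

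On a grid, use instead rectangles with sides in $[\lceil\sqrt{n_0}\rceil,2\lceil\sqrt{n_0}\rceil)$. Lemma 4(a) then permits $R^2\le C\rho$.

Every cluster has $n\ge n_0$ sites. According to which term attains the minimum defining $n_0$, the value $F(n)$ is at most $F(M)$, $\sqrt\rho/\mu$, or $1/\mu$. Adding the plans of Lemmas 6 and 7 gives

$$B\le C\big(\log(1/\epsilon)+F(M)+\rho/\mu+\Xi\big),$$

with $\Xi$ omitted on the grid. Take the better of this bound and (5). □

For the converse, we record that $F(1)\ge c\min\{\sqrt T,\epsilon^{-1/2}\}\ge c\sqrt{n_0}/\mu$ and $\rho\ge\log(2+n_0)$. Hence

$$\Psi\ge c\,\mu^{-1}\log(2+n_0)\qquad\text{if }n_0\ge1.\tag{6}$$

**Theorem 2 (Necessary Backlog).** *Under the assumptions of Section 2, $D^*\ge c\Psi$. On a ring or a line, $D^*\ge c(\Psi+\Xi)$.*

**Proof.** Fix a policy with cost gap at most $\epsilon$ and $\langle Q\rangle=D<\infty$. By Lemma 1, $\langle v^2\rangle\le C\epsilon$. Its net flows satisfy $\|J\|_\infty\le\mu$, and

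$$Q_i(t+1)=Q_i(t)+A_i(t)-N_i(t)b^*(p_i(t))-v_i(t)-(\operatorname{div}J(t))_i.\tag{7}$$

*Step 1: runs of light traffic.* Consider the event that $h$ consecutive arrivals at a site are all at most $N_{min}\bar b-2\Delta\mu_0$. It has probability $q_0^h$ and is independent of the prices and of the initial backlog. Condition on it and sum (7). The final backlog is nonnegative, so Cauchy–Schwarz and averaging over sites and starting times give

$$D\ge h\big(\Delta\mu_0-C\sqrt{\epsilon/q_0^h}\big).$$

Taking $h=\lfloor c\log(1/\epsilon)\rfloor$ gives $D\ge c\log(1/\epsilon)$.

*Step 2: fluctuations within a frame.* A *window* consists of $n$ sites and $h\le\lceil T/2\rceil$ consecutive slots inside one frame. At least half of all starting times are allowed. We average over these times and over disjoint sets of $n$ sites that cover at least half the graph. Each set has at most $d$ boundary edges.

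Let $\mathcal A$ be an event determined by the arrival randomness in the window's slots. The initial backlogs, server counts and prices are independent of $\mathcal A$. Sum (7) over the window, and subtract the conditional mean given $\mathcal A$ from the unconditional mean. These independent terms cancel. Dropping the nonnegative conditional final backlog and averaging, we get

$$\mathbb E\Big[\sum_{\rm window}(\lambda-A)\,\Big|\,\mathcal A\Big]\le4nD+2d\mu h+Cnh\sqrt{\epsilon/\Pr(\mathcal A)}.\tag{8}$$

Take $\mathcal A=\{\sum(\lambda-A)\ge x\sqrt{nh}\}$. The central limit theorem, applied to $\lceil x^2\rceil$ nearly equal blocks of summands, gives constants $c_2,C_2$ such that

$$\Pr(\mathcal A)\ge e^{-C_2x^2}\qquad\text{for }1\le x\le c_2\sqrt{nh}.$$

Suppose $\epsilon nh\le c_1$, and put $x^2=\log(1/(\epsilon nh))/(2C_2)$. For small $c_1$ we have $x\ge1$. If $x\le c_2\sqrt{nh}$, the last term of (8) is at most $C\sqrt{nh}\,(\epsilon nh)^{1/4}\le\sqrt{nh}/2$. Hence

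$$D\ge c\,x\sqrt{h/n}\qquad\text{provided }8d\mu h\le x\sqrt{nh}.\tag{9}$$

If $x>c_2\sqrt{nh}$, then $x\sqrt{h/n}\le C\log(1/\epsilon)$, and (9) follows from Step 1.

Let $h_n=\min\{\lceil T/2\rceil,\lfloor c_1/(\epsilon n)\rfloor\}$. If $h_n\ge1$, the choice $h=h_n$ gives $x\sqrt{h/n}\ge cF(n)$. If $h_n=0$, then $F(n)\le C$. Taking $n=M$ and $d=0$ proves $D\ge cF(M)$.

Next take $n=1$, $d=\Delta$ and $h=\min\{h_1,\lfloor c_3\rho/\mu^2\rfloor\}$, with $c_3\le1$. If $h\ge1$, then

$$\frac1{\epsilon h}\ge\max\Big\{\frac1{c_1},\frac{\mu^2}{\epsilon\rho}\Big\}.$$

So $x^2\ge c\rho$, with $c$ independent of $c_3$. For small $c_3$, the proviso in (9) holds, and we obtain $D\ge c\min\{F(1),\rho/\mu\}$. If $h=0$, this minimum is bounded and Step 1 applies. Thus $D\ge c\Psi$.

*Step 3: all scales on a ring or line.* We adapt the lower-bound method for planar matching [8], [9]. By (6), we may assume that $n_0$ exceeds any fixed constant. Let $n=8^k$, where $k$ is the largest integer with $n^4\le n_0$. For a small constant $c_4\le1$, put

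$$\eta=\lfloor c_4k/\mu^2\rfloor,\qquad h=2\eta n.$$

Then $h\le n^2/(2\mu^2)$, so $h\le T/2$ and $h\sqrt\epsilon\le1/\mu$. Take a window of consecutive sites $1,\dots,n$, and number its slots from $0$.

We build a curve $y$ on $[0,n]$, starting from $y=\eta n$. For $\ell=n,n/8,\dots,8$ in turn, divide $[0,n]$ into intervals of length $\ell$. The *core* of an interval consists of the site–slot pairs $(i,s)$ with $i$ in its middle half and $|s-y(i)|\le\eta\ell/8$. It has at least $\eta\ell^2/8$ points. If $\sum_{\rm core}(\lambda-A)>0$, add to $y$ the tent with slopes $\pm\eta$ supported on the interval. Otherwise subtract that tent.

The new curve is at vertical distance at least $\eta\ell/8$ from the core. All later curves and cores stay within $\sum_{r\ge1}\eta\ell8^{-r}/2=\eta\ell/14$ of the new curve. So the cores are disjoint, and a core ends below the final curve exactly when its sum was positive. The final values $y(i)$ are integers in $(0,h)$.

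Let $\Omega=\{(i,s):0\le s<y(i)\}$. Each core consists of previously unexamined arrivals. Arrivals that are never examined keep conditional mean $\lambda$. The positive part of a sum of $m$ independent copies of $\lambda-A$ has mean at least $c\sqrt m$. Therefore

$$\mathbb E\sum_\Omega(\lambda-A)\ge c\sum_\ell\frac n\ell\sqrt{\eta\ell^2}=c\,kn\sqrt\eta.$$

The derivatives of the tents are orthogonal Haar functions, so $\int|y'|\le\eta n\sqrt k$. The net flow across the boundary of $\Omega$ is thus at most $C\mu\eta n\sqrt k$ in absolute value.

Sum (7) over $\Omega$, and also over a copy of $\Omega$ drawn independently of the system. Subtract the two expectations. As in Step 2, the initial backlogs and the terms $Nb^*$ cancel. The final backlog for $\Omega$ is nonnegative, and that for the independent copy averages at most $4nD$. Dividing by $n$ gives

$$4D\ge c\,k\sqrt\eta-C\mu\eta\sqrt k-Ch\sqrt\epsilon.$$

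For small $c_4$ and large $k$, the right side is at least $c\,k^{3/2}/\mu\ge c\,\Xi$. □

Theorems 1 and 2, together with (6), give the following.

**Corollary 1 (Optimal Trade-off).** *Under the assumptions of Section 2, $D^*\asymp\Psi$ on square grids and $D^*\asymp\Psi+\Xi$ on rings and lines. On every connected graph of degree at most $\Delta$,*

$$c\Psi\le D^*\le C\Psi\sqrt{\log(2+n_0)}.$$

### 4.3 Extension to Correlated Arrivals

Take a square grid whose side is a power of two, and fix $\gamma\in(0,1)$. In every slot, each dyadic square of side $\ell\ge2$ draws an independent fair sign. It adds $\kappa\ell^{-\gamma/2}$ times this sign to the arrivals at each of its sites. The constant $\kappa>0$ is small enough that (2) remains valid for the new range of arrivals. Two sites whose smallest common square has side $\ell$ then have covariance of order $\ell^{-\gamma}$.

**Theorem 3.** *In this model, fix $\mu\le\mu_0$ and suppose $M,T\ge1/\epsilon$. Then*

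$$D^*\asymp\epsilon^{-(1-\gamma)/2},$$

*where the constants, including $\epsilon_0$, may also depend on $\gamma$, $\kappa$ and $\mu$.*

**Proof.** Let $\ell_*$ be the largest power of two not exceeding $\epsilon^{-1/2}$.

For the lower bound, apply (8) to the dyadic squares of side $\ell_*$. Let $\mathcal A$ be the event that the square's own $h$ signs sum to at most $-\sqrt h$. It has probability at least $c$, so

$$\kappa\ell_*^{-\gamma/2}\sqrt h\le4D+Ch/\ell_*.$$

Taking $h=\lfloor c\,\ell_*^{2-\gamma}\rfloor\le T/2$ gives $D\ge c\,\ell_*^{1-\gamma}$.

For the upper bound, we may assume the signs are observed, since the controller can sample them from their conditional law given the arrivals. Treat each scale $\ell$ as a separate noise on the grid of squares of side $\ell$. Scale $1$ carries the original noise. Lemma 2 applies with $\sigma_\ell=C\ell^{-\gamma/2}$, where $C\ge1$. Moving an amount $J$ per site between adjacent squares loads each link by at most $\ell\|J\|_\infty$.

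Put $\nu=\min\{\gamma,1-\gamma\}/2$ and $s_\ell=c\min\{\ell/\ell_*,\ell_*/\ell\}^\nu$, with $c$ chosen so that $\sum s_\ell\le1$. At scale $\ell$, use Gaussian plans with parameters

$$\mu'=\frac{s_\ell\mu}{\ell\sigma_\ell},\qquad\delta'=\frac{s_\ell\delta_0}{\sigma_\ell},\qquad\epsilon'=\frac{s_\ell^2\epsilon}{\sigma_\ell^2}.$$

Use square clusters of $(\ell_*/\ell)^2$ squares if $\ell<\ell_*$, and single squares otherwise. We have $\mu'^2/\epsilon'\le4(\ell_*/\ell)^2$ and $\log(1+1/\epsilon')\le C\log(1/\epsilon)$. By Lemmas 4(a), 6 and 7, scale $\ell$ contributes to $B$ at most

$$\frac{C\ell^{-\gamma}}{s_\ell}\Big(\log\frac1\epsilon+\min\{\ell,\ell_*\}\log\Big(2+\frac{\ell_*}{\ell}\Big)\Big).$$

These terms sum to $O(\ell_*^{1-\gamma})$. The sum of the plans respects $\mu$ and $\delta_0$, and has $\langle u^2\rangle\le C\epsilon$ by Minkowski's inequality. Lemma 3 completes the proof. □

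## 5 Related Work

The model is a specialization of that of Yao et al. [1]. The square-root lower bound is due to Berry and Gallager [2]. Neely [3] extended it to several queues, attained it up to a logarithm, and obtained logarithmic delay for piecewise linear costs. These results treat the number of queues as fixed and have one time scale. Corollary 1 is uniform in the number of sites, the frame length and the bandwidth, and describes the transition between the square-root and logarithmic regimes.

The closest work on networks is that of Kanoria, Montanari, Tse and Zhang [4], who study energy storage and transmission on lines and grids. They treat time as an additional dimension and design linear-quadratic controls. At fixed transmission capacity, their bound on the line corresponds to storage of roughly $\log^2(1/\epsilon)$. Their matching lower bound depends on a conjecture. In the related graphical allocation problem, Bansal and Feldheim [5] obtained polylogarithmic imbalance, and Okechukwu [6] gave an $O(\log^2n)$ bound on the cycle. None of these models has speed scaling or slow activation.

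The exponent $3/4$ in Lemma 4(b) is that of the Leighton–Shor matching theorem [10], in which all the randomness is known in advance. Our construction must be causal. Adding finer oscillations in nearly orthogonal directions is an idea familiar from Nash's embedding theorem [11]. The splitting of the drift in Lemma 6 is related to the bounded solutions of the divergence equation found by Bourgain and Brezis [12].

## 6 Conclusions

For identical sites with i.i.d. inputs, we have determined the order of the optimal cost–delay trade-off on grids, rings and lines, jointly in the cost gap, network size, activation period and bandwidth. These topologies bracket all connected graphs of bounded degree. With enough independent sites and fixed bandwidth, the square-root law gives way to a polylogarithmic one, however slowly servers are activated. Slowly decaying correlations can restore a power law.

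The results have several limitations:

1. For other graphs, a factor of at most $O(\sqrt{\log(2+n_0)})$ remains undetermined.
2. PACE is centralized and uses the input statistics. We make no claim about its running time or the size of its constants.
3. Heterogeneous sites, persistent prices and integer server counts are not covered.

## Appendix: Proof of Lemma 4(b)

Notation in this appendix is local, and constants are absolute. Backlog and flow form a vector field $z=(q,j)$ on the $(t,x)$-plane whose divergence is the noise. We build this field over $k\asymp\log n$ scales, keeping its partial sums near a circle of radius about $k^{3/4}$. A typical new term has size $k^{1/4}$ along the circle and $k^{-1/4}$ across it.

### A.1 Construction

Let $L=2^{11}$, and let $k$ be the least integer with $L^{k-1}\ge n$. Put $\ell_m=L^{k-m}$ for $1\le m\le k$. Take independent planar white noises $W_m$ and independent uniform shifts $U_m\in[0,1)^2$.

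Fix a smooth even function $\Phi\ge0$ with integral one, supported in $[-1/8,1/8]$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,3/4]$ and $0$ on $[7/8,\infty)$. Put $\alpha_0=k^{-1/2}$ and $Z_0=(R_0,0)$. Here $R_0=C_1k^{3/4}$, with $C_1\ge1$ chosen in A.3.

*Cells.* A *shape* is a pair $(\psi,\alpha)$, with associated matrix

$$S=\operatorname{Rot}(\psi)\operatorname{diag}(\alpha^{1/2},\alpha^{-1/2}).$$

Multiply $S$ on the right by a rotation to obtain

$$\Lambda=\begin{pmatrix}a&0\\a'&1/a\end{pmatrix},\qquad a>0.$$

The level-$m$ *cells* of this shape are the sets $a\ell_m\Lambda([0,1)^2+\mathbf i+U_m)$, for $\mathbf i\in\mathbb Z^2$. A cell has local coordinates $(\tau,y)\in[0,1)^2$, in which

$$t=t_0+a^2\ell_m\tau,\qquad x=x_0+aa'\ell_m\tau+\ell_my.$$

*Pieces.* The level-1 pieces are the cells of shape $(0,\alpha_0)$. Each level-$m$ piece selects a new shape by the rule below. Its nonempty intersections with the level-$(m+1)$ cells of that shape are its children. A level-$m$ piece is thus the intersection of a chain of cells $K_1,\dots,K_m$, and the pieces of each level partition the plane.

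*Fields.* Let $\delta_r=4^{-r-1}$. The *source set* of a level-$m$ piece consists of the points with $t\ge0$ whose local coordinates in $K_r$ lie in $[\delta_{m-r},1-\delta_{m-r}]^2$ for every $r\le m$.

In the local coordinates of $K_m$, let $E$ be this set, and let $\hat W=W_m/(a\ell_m)$, which is a standard white noise. Define

$$H(\tau,y)=\int_{E\cap\{\tau'\le\tau\}}\Phi(y-y')\,\hat W(d\tau',dy'),\qquad\hat z=\big(\chi(\tau)\partial_yH,\,-\chi'(\tau)H\big).$$

The field of the piece is $\Lambda\hat z$. It is continuous and supported inside $K_m$.

*Shape rule.* Let $P_m$ be the lexicographically first point $(t,x)$ in the closure of the piece. Let $z_1,\dots,z_m$ be the fields along its chain, and put

$$\tilde Z_m=Z_0+\sum_{r\le m}z_r(P_m),\qquad\varphi_m=\arg\tilde Z_m,$$

with $\arg0=0$. Let $e_m\le\pi$ be the angular distance from $\psi_m$ to $\varphi_m$. Obtain $\psi_{m+1}$ by turning $\psi_m$ toward $\varphi_m$ through the angle $\min\{e_m,\alpha_m\}$. Set

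$$\alpha_{m+1}=\begin{cases}2\alpha_m&\text{if }e_m>\alpha_m,\\ \max\{\alpha_0,\alpha_m/2\}&\text{otherwise.}\end{cases}$$

Let $z=(q,j)$ be the sum of the fields of all pieces. The shape used inside a piece is decided at that piece's earliest time. By induction on the level, $z(t,\cdot)$ depends only on the shifts and on the noise up to time $t$.

*Geometry.* We always have $\alpha_0\le\alpha_m\le2\pi$, so $\|S_m\|\le3k^{1/4}$. Three entries of $S_m^{-1}S_{m+1}$ are at most $\sqrt2$ in absolute value, and the fourth is at most $2\pi$. This matrix has determinant one, so it and its inverse have norm at most $7$. Since $a$ is the norm of the first row of $S$, consecutive values of $a$ differ by a factor of at most $7$.

The map from level-$(m+1)$ coordinates to level-$m$ coordinates therefore has Lipschitz constant at most $49/L<1/32$. Its inverse has Lipschitz constant at most $49L$. This has two consequences.

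1. Every piece has at most $C$ children.
2. In the coordinates of $K_r$, the cell $K_m$ has diameter at most $\sqrt2\cdot32^{r-m}$, which is less than $\delta_{m-r}$ for $r<m$.

By the second fact, a piece with a nonempty source set contains its whole cell $K_m$. Hence $z(P)$ is the sum of the $k$ fields along the single chain of pieces containing $P$.

### A.2 Conservation and Averaging

Let $h$ be the sum over all pieces of $a\ell_m\chi H$. A unit of noise at a source point $(s,x')$ contributes

$$\chi(\tau)\,\Phi\Big(\frac{x-x'-(a'/a)(t-s)}{\ell_m}\Big)$$

to $h$ for $t\ge s$. At $t=s$, this equals $\Phi((x-x')/\ell_m)$. Its $x$-derivative is its contribution to $q$, and minus its $t$-derivative is its contribution to $j$.

Let $E_m$ be the union of the level-$m$ source sets. It depends only on the shifts and on $W_1,\dots,W_{m-1}$. Stochastic Fubini gives $q=\partial_xh$ and

$$h(t,x)+\int_0^tj(s,x)\,ds=\sum_m\int_{E_m\cap\{s\le t\}}\Phi\Big(\frac{x-x'}{\ell_m}\Big)W_m(ds,dx').\tag{10}$$

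Fix the noise and a point with $t\ge0$. The shape of its level-$m$ cell does not depend on $U_m$. Its local coordinates at successive levels are therefore independent and uniform. So it belongs to $E_m$ with the deterministic probability

$$\kappa_m=\prod_{r=0}^{m-1}(1-2\delta_r)^2\ge1/9.$$

Average (10) over the shifts, and denote the averages by $\bar h,\bar j$. The indicator of $E_m$ is then replaced by $\kappa_m$ on $\{s\ge0\}$. Put $X_i(t)=\bar h(t,i)-\bar h(t,i-1)$ for $1\le i\le n$, and $J_i(t)=\bar j(t,i)$ for $0\le i\le n$. Then

$$X_i(t)=G_i(t)-\int_0^t(J_i-J_{i-1}),$$

where $G$ is a Brownian motion in $\mathbb R^n$. Its covariance $\Sigma$ satisfies

$$w^\top\Sigma w=\frac1{2\pi}\int_{\mathbb R}|\hat w(\omega)|^2\,|1-e^{\mathrm i\omega}|^2\sum_m\kappa_m^2\ell_m^2|\hat\Phi(\ell_m\omega)|^2\,d\omega.$$

For $1/n\le|\omega|\le\pi$, some level has $1/L\le\ell_m|\omega|\le\pi$, and there $|\hat\Phi(\ell_m\omega)|\ge1/2$. On this range, the multiplier of $|\hat w|^2$ is thus at least a positive constant. Since $|\hat w|^2\le n|w|^2$, the integral of $|\hat w|^2$ over this range is at least $(2\pi-2)|w|^2$. Hence $\Sigma\succeq c_0I$ for an absolute constant $c_0>0$.

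With an independent standard Brownian motion $W''$, put

$$W=\sqrt{c_0}\,\Sigma^{-1}G+(I-c_0\Sigma^{-1})^{1/2}W''.$$

This is a standard Brownian motion in the joint filtration, and $\mathbb E[G\mid W]=\sqrt{c_0}\,W$. Take conditional expectations of $X,J$ given $W$, and divide by $\sqrt{c_0}$. The resulting processes are adapted to $W$.

Finally, replace $X$ by $\Pi X$, and replace $J_i$ by $J_i-(1-i/n)J_0-(i/n)J_n$. The boundary flows vanish, and the equation in (4) holds. By Jensen's inequality, it remains to prove

$$\mathbb E\sup_{[0,n]^2}|z|\le Ck^{3/4}.\tag{11}$$

### A.3 Size of the Field

For each piece, let $g$ be the supremum norm of $\hat z$ plus its Hölder seminorm of order $1/4$. Given the shifts and the coarser noises, $\hat z$ is a centered Gaussian field. It vanishes at the origin and satisfies $\mathbb E|\hat z(P)-\hat z(P')|^2\le C|P-P'|$. Kolmogorov's criterion and Fernique's theorem give $\mathbb Ee^{cg^2}\le2$ conditionally, uniformly in the source set.

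At most $C\sqrt k$ level-1 cells meet $[0,n]^2$. Let $\Gamma$ be the maximum of $\sum_{m\le k}g_m^2$ over the chains that start in these cells. Summing over chains and conditioning one level at a time gives

$$\mathbb Ee^{c\Gamma}\le C^k.$$

The constants here do not depend on $C_1$. We always have $|z|\le3k^{1/4}\sqrt{k\Gamma}$ on $[0,n]^2$. For a large constant $C_0$, the event $\Gamma>C_0k$ therefore contributes at most $Ck^{3/4}$ to (11).

Now suppose $\Gamma\le C_0k$. Fix $P\in[0,n]^2$ and its chain, and put

$$z_m=z_m(P),\qquad Z_m=Z_0+\sum_{r\le m}z_r,\qquad o_m=|\tilde Z_m-Z_m|,$$

with $o_0=\varphi_0=0$. Both $P$ and $P_m$ lie in the closure of the level-$m$ piece. The Hölder bounds give

$$o_m\le Ck^{1/4}\sum_{r\le m}32^{(r-m)/4}g_r.$$

By Young's convolution inequality,

$$\sum_m\big(|z_m|^2+o_m^2\big)\le Ck^{3/2}.\tag{12}$$

We show by induction that $\big||Z_m|-R_0\big|\le R_0/2$ for all $m$. Suppose this holds for $m<m^*$. The angle between vectors $Z$ and $Z'$ is at most $\pi|Z-Z'|/|Z|$. So, for $m<m^*$, the angular distance $\eta_m$ between $\varphi_{m-1}$ and $\varphi_m$ satisfies

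$$\eta_m\le2\pi(o_{m-1}+|z_m|+o_m)/R_0.$$

By (12), a sufficiently large $C_1$ ensures

$$\sum_{m<m^*}\eta_m^2\le1,\qquad\sum_m(2\pi o_m/R_0)^2\le1.\tag{13}$$

Let $d_m$ be the angular distance between $\psi_m$ and $\varphi_{m-1}$. Put

$$V_m=d_m/\sqrt{\alpha_m},\qquad Y_m=V_m+\eta_m/\sqrt{\alpha_0}.$$

Then $V_1=0$ and $e_m/\sqrt{\alpha_m}\le Y_m$. The shape rule leaves two cases.

- If $e_m>\alpha_m$, then $V_{m+1}\le Y_m/\sqrt2$ and $\alpha_{m+1}\le2Y_m^2$.
- Otherwise, $V_{m+1}=0$ and $\alpha_{m+1}\le\alpha_0+\alpha_m/2$.

The recursion for $V$ is a contraction, so (13) gives $\sum_{m\le m^*}V_m^2\le C/\alpha_0$. Summing the recursion for $\alpha$ then gives

$$\sum_{m\le m^*}(V_m^2+\alpha_m)\le C\sqrt k.\tag{14}$$

The angle between $Z_{m-1}$ and the direction $\psi_m$ is at most $d_m+2\pi o_{m-1}/R_0$. The vector $z_m$ is the image under $S_m$ of a vector of length at most $g_m$. Its component along $Z_{m-1}$ is therefore at most

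$$g_m\Big(\sqrt{\alpha_m}+V_m+\frac{2\pi o_{m-1}}{R_0\sqrt{\alpha_0}}\Big)$$

in absolute value. The increment $|Z_m|-|Z_{m-1}|$ differs from this component by at most $|z_m|^2/(2|Z_{m-1}|)\le|z_m|^2/R_0$. Cauchy–Schwarz and (12)–(14) now give

$$\big||Z_{m^*}|-R_0\big|\le C\sqrt{C_0k}\;k^{1/4}+Ck^{3/2}/R_0\le C'k^{3/4},$$

where $C'$ does not depend on $C_1$. Choosing $C_1\ge2C'$ closes the induction.

Thus $|z(P)|=|Z_k-Z_0|\le3R_0$ for every $P\in[0,n]^2$. This proves (11) and the lemma. □
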